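\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Exam}[Thm]{Example}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\textbf{The Complexity of Two Compressed Sensing Algorithms Beyond Their RIP-Based Bounds}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Iterative hard thresholding (IHT) and compressive sampling matching pursuit (CoSaMP) converge geometrically when the restricted isometry constant of the sensing matrix is small. Zhao and Luo proved this for IHT when $\delta_{3k}<(\sqrt5-1)/2$ and conjectured that their constant is optimal. We show that this constant is a threshold of computational complexity. For every fixed $\delta$ above it, deciding whether IHT recovers a given $k$-sparse signal from exact measurements is EXP-hard on matrices with $\delta_{3k}\le\delta$. Hence no polynomial-time test characterizes the success of IHT, and this conclusion needs no complexity assumption. On the same class of matrices, a successful run can take doubly exponentially many iterations. We prove a doubly exponential upper bound for $\delta<0.786$. For CoSaMP with $\delta_{4k}\le0.85$, deciding success is PSPACE-complete, and there are exponentially long transients and cycles that survive inverse-polynomial perturbations of the data. The lower bounds come from using the undetected part of the signal to drive a computation on the coordinates outside its support.
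\end{abstract}

\section{Introduction}

Compressed sensing seeks to reconstruct a signal $x\in\mathbb R^n$ from measurements $y=Ax$, where $A$ is an $m\times n$ matrix with $m<n$. If $x$ is $k$-sparse, meaning that it has at most $k$ nonzero entries, the natural model is
\begin{equation}\label{model}
\min_z\{\|Az-y\|_2^2:\ \|z\|_0\le k\}.
\end{equation}
We study two standard methods for (\ref{model}): iterative hard thresholding (IHT) \cite{BD09} and compressive sampling matching pursuit (CoSaMP) \cite{NT09}.

Let $L_k(z)$ index $k$ entries of $z$ of largest magnitude, and let ${\cal H}_k(z)$ be obtained by setting all other entries to zero. Our lower bounds hold however ties are broken. In upper bounds and statements about periods, ties go to the smaller index. Arithmetic is exact unless stated otherwise.

\begin{algorithm}
\caption{IHT}
Given $A,y,k$, start from $x^0=0$ and repeat
$$x^{p+1}={\cal H}_k(x^p+A^T(y-Ax^p)).$$
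\end{algorithm}

\begin{algorithm}
\caption{CoSaMP}
Given $A,y,k$, start from $x^0=0$ and repeat
\begin{align*}
U^{p+1}&=\supp(x^p)\cup L_{2k}(A^T(y-Ax^p)),\\
z^{p+1}&=\arg\min\{\|y-Az\|_2:\supp(z)\subseteq U^{p+1}\},\\
x^{p+1}&={\cal H}_k(z^{p+1}).
\end{align*}
\end{algorithm}

Both methods are usually analyzed through the restricted isometry property (RIP) \cite{CT05}. The constant $\delta_q$ is the least $\delta\ge0$ such that $|\|Az\|_2^2-\|z\|_2^2|\le\delta\|z\|_2^2$ for all $q$-sparse $z$. Improving the bounds in \cite{BD09,NT09,F11,FR13}, Zhao and Luo \cite{ZL20} proved geometric convergence of IHT when
$$\delta_{3k}<\delta^*:=(\sqrt5-1)/2\approx0.618,$$
and of CoSaMP when $\delta_{4k}<0.5102$. They asked for the optimal bounds and conjectured that $\delta^*$ is optimal for IHT.

An RIP-based bound, even an optimal one, is only a sufficient condition, and it leaves two questions open. Which signals does the algorithm actually recover? When it succeeds, how long can it take? For $\ell_1$-minimization both have good answers. The method runs in polynomial time, and its success on a given signal is equivalent to a dual certificate condition that linear programming can check \cite[Ch.~4]{FR13}. For thresholding methods, bounds on the number of iterations, such as those in \cite{NT09,BFH16}, again assume a small RIP constant.

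We answer both questions in the worst case. An \emph{instance} consists of a rational matrix $A$ with $m<n$, an integer $k$ and a rational $k$-sparse vector $x$. Its \emph{size} $\lambda$ is its length in bits. An algorithm \emph{recovers} $x$ if $x^p\to x$ when $y=Ax$. In the table, $\delta<1$ is a fixed upper bound on $\delta_{3k}$ for IHT and on $\delta_{4k}$ for CoSaMP. The third column counts the iterations that a successful run may need to find $\supp(x)$. The second and fourth rows are new.

\begin{center}\footnotesize
\begin{tabular}{|c||c|c|c|}
\hline
Algorithm & Range & Iterations & Deciding success\\
\hline
IHT \cite{ZL20} & $\delta<\delta^*$ & $O(\lambda)$ & always succeeds\\
IHT & $\delta>\delta^*$ & doubly exp. & EXP-hard\\
\hline
CoSaMP \cite{ZL20} & $\delta<0.5102$ & $O(\lambda)$ & always succeeds\\
CoSaMP & $\delta\ge0.85$ & exponential & PSPACE-complete\\
\hline
\end{tabular}
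\end{center}

Here EXP and PSPACE are the problems solvable in exponential time and in polynomial space. The time hierarchy theorem gives $\mathrm P\ne\mathrm{EXP}$ \cite{AB09}, so the success of IHT passes from automatic to provably intractable at $\delta^*$. The optimality of $\delta^*$ is a by-product. The recovery problem itself stays easy across this transition: $\ell_1$-minimization recovers every $k$-sparse signal if $\delta_{3k}<\sqrt{2/3}$ or $\delta_{4k}<\sqrt3/2$ \cite{CZ14}.

Earlier hardness results in this area concern solving (\ref{model}) \cite{N95,FKT15,LMW26} or verifying matrix conditions \cite{TP14}. Closer in spirit are the exponential lower bound for the Lasso path \cite{MY12} and the PSPACE-completeness of predicting the simplex and $k$-means methods \cite{FS15,RW16}. We know of no earlier superpolynomial lower bound for a successful run of IHT or CoSaMP.

Three ideas come from the theory of neural networks. Our counter, and its use as a clock that hides the symmetry of the weights, follow Goles and Olivos \cite{GO81} and Orponen \cite{O96}. The encoding of a tape follows Siegelmann and Sontag \cite{SS95}. The two-step energy in Theorem \ref{upper} is modelled on that of Goles and Olivos \cite{GO80}. The new ingredients are the embeddings under the RIP and the exact real-valued registers, which take IHT beyond the reach of a finite-state network.

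Section II treats IHT, Section III treats CoSaMP, and Section IV states what remains open.

\section{Complexity of IHT}

We write $z_S$ for the restriction of $z$ to $S$, $\one$ for a vector of ones, and $z_+$ for the entrywise positive part. Matrix norms are spectral. Implied constants and polynomials may depend on $\delta$. With $E=I-A^TA$, IHT reads
$$x^{p+1}={\cal H}_k(u(x^p)),\qquad u(z):=x+E(z-x).$$
The first lemma lets us design $E$ instead of $A$. Its sum-of-squares step is also used in \cite{LMW26}.

\begin{Lem}\label{real}
Let $G$ be a rational symmetric matrix of order at least $k$, with $\|I-G\|\le\delta$ and $1/2\le\delta<1$. In polynomial time one can construct a rational $m\times n$ matrix $A$ with $m<n$, $\delta_{4k}\le\delta$ and $A^TA=\diag(G,G')$ for some $G'$.
\end{Lem}

\emph{Proof.} Gaussian elimination gives $G=\sum_i d_iv_iv_i^T$ with rational $v_i$ and $d_i>0$. If $d_i=a/b$, the binary expansion of $ab$ writes $d_i=ab/b^2$ as a sum of $O(1+\log ab)$ rational squares. Thus $G=A_0^TA_0$, where $A_0$ is rational and has polynomially many rows, say $m_0$. Let $q>\max\{m_0,64k^2\}$ be a power of $4$, and let $H$ be the Sylvester--Hadamard matrix of order $q$. By Gershgorin's theorem, $A_1=[I,\ H/\sqrt q]$ has $\delta_{4k}\le4k/\sqrt q\le1/2$. Take $A=\diag(A_0,A_1)$. \hfill$\Box$

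Our signals vanish on the added coordinates. These coordinates then remain zero in both algorithms, and we ignore them.

\begin{Exam}\label{trap}
Take two unit columns with inner product $\theta\in(0,1)$, and let $k=1$ and $x=(1,0)^T$. At $z=(0,\theta)^T$ we have $u(z)=(1-\theta^2,\theta)^T$. Hence $z$ is a false fixed point when $\theta>\delta^*$. If $\theta$ is close to $\delta^*$, a very small push releases the iteration.
\end{Exam}

We enlarge this example and let a network decide when to push.

\begin{Def}
A \emph{gated network} with $N$ nodes consists of a rational symmetric weight matrix $W$ and a rational bias vector $b$ such that
\begin{equation}\label{small}
|b_j|+2\sum_i|W_{ji}|\le\epsilon_0:=\frac1{100N}\quad\text{for all }j,
\end{equation}
together with a rational initial state $c^0\in(\{0\}\cup[1,1+\epsilon_0])^N$. In a \emph{run}, one forms $v=\one+b+Wc^p$ and sets $c^{p+1}_j=v_j$ if $v_j>1$ and $c^{p+1}_j=0$ if $v_j<1$. Either choice is allowed if $v_j=1$. Node $j$ is \emph{on} at time $p$ if $c_j^p\ne0$.
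\end{Def}

By (\ref{small}), a node that is on has its value in $[1,1+\epsilon_0]$.

\begin{Lem}\label{embed}
Fix $\delta\in(\delta^*,1)$. Given a gated network and an output node $o$ that is initially off, one can construct in polynomial time an instance with $k=O(N)$ and $\delta_{3k}\le\delta$ that has the following property. Every execution of IHT corresponds to a run of the network. If $T\le\infty$ is the first time at which $o$ is on in that run, then $x^p$ vanishes on $k-1$ of the $k$ indices of $\supp(x)$ for all $p\le T+2$, and $x^p=x$ for all $p\ge T+5$.
\end{Lem}

\emph{Proof.} We first use a prescribed starting point and sparsity $r=CN$, where $C$ is a large even constant. Choose a rational $\theta>0$ with $O(\log r)$ bits such that
\begin{equation}\label{theta}
0.02/r\le\theta^2+\theta-1\le0.03/r.
\end{equation}
Then $\theta=\delta^*+O(1/r)$ and $0.618<\theta<0.62$.

There are three groups of coordinates: a set $M$ of size $r$, a set $B$ of $r$ \emph{fillers}, and the set $V$ of network nodes. The signal is $1$ on $M$ and $0$ on $F=B\cup V$. Define $h\in\mathbb R^F$ by $h_B=\theta\one$ and $h_V=\theta(\one+b)$. Let $\omega\in\{\pm1\}^M$ have sum zero, and let $e_o$ be the unit vector at $o$. The nonzero blocks of $E$ are
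$$E_{VV}=W,\qquad E_{FM}=E_{MF}^T=\frac{-h\one^T+0.1\,e_o\omega^T}{r}.$$
Without the blocks joining $M$ and $V$, this is a direct sum of norm $\theta$. Thus
$$\|E\|\le\theta+\sqrt{N/r}+0.1/\sqrt r\le(\delta+\delta^*)/2$$
for large $C$. Writing $\bar z$ for the mean of $z$ on $M$, we have
\begin{align}
u(z)_M&=(1-h^Tz_F/r)\one+(0.1/r)z_o\,\omega,\label{uM}\\
u(z)_F&=(1-\bar z)h+(0.1/r)(\omega^Tz_M)e_o+E_{FF}z_F.\label{uF}
\end{align}

\emph{Simulation.} Say that $z$ \emph{represents} a state $c$ if $z_M=0$, $z_V=\theta c$, the entries of $z_B$ are $0$ or $\theta$, and $\|z\|_0=r$. For such $z$,
$$u(z)_B=\theta\one,\qquad u(z)_V=\theta(\one+b+Wc),$$
and $|h^Tz_F-r\theta^2|\le3N\epsilon_0\theta^2\le0.012$. If $o$ is off, (\ref{theta}) and (\ref{uM}) place every entry of $u(z)_M$ in $(0,\theta)$. There are $r$ fillers at level $\theta$ and at most $N$ larger entries. So ${\cal H}_r$ keeps every entry above $\theta$ and none below it. The next iterate therefore represents a next state of the network.

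\emph{Release.} Suppose that $z$ represents a state in which $o$ is on. Since $0.1\theta>0.03+0.012$, the entries of $u(z)_M$ with $\omega_i=1$ exceed $\theta$, while the others stay below $\theta$. The next iterate $z'$ has $r/2$ entries $\theta+O(1/r)$ in $M$ and $r/2$ nonzero entries in $F$, with $|h^Tz'_F-r\theta^2/2|\le0.012$. By (\ref{uM}) and (\ref{uF}),
\begin{align*}
u(z')_i&=1-\theta^2/2+O(1/r)\in(0.8,1)&&(i\in M),\\
|u(z')_j|&\le1.01\,\theta+0.1+0.01<0.75&&(j\in F).
\end{align*}
The following iterate $z''$ has support $M$. Then $u(z'')_M=\one$, and the same bound holds on $F$. The third iterate is $x$, which is a fixed point.

\emph{Starting from zero.} Let $z^0$ represent $c^0$, and put $f=z^0-(I-E)x$. Add a coordinate $a$ and coordinates $d_1,\dots,d_r$, and set $k=r+1$. Let $\eta=1/(C'r)$ with $C'$ a large constant. Extend the signal by $x_a=\eta^{-2}$ and $x_{d_i}=0$. Extend $E$ symmetrically, joining $d_1$ to the old coordinates by the vector $\eta f$ and setting
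$$E_{ad_1}=-\eta-\eta^3f^Tx,\qquad E_{ad_i}=-\eta\quad(i>1).$$
The entries of $f$ are $O(1)$, so the norm grows by $O(\eta\sqrt r)$ and stays below $\delta$.

The vector $u(0)$ equals $\eta^{-2}$ at $a$, equals $\eta^{-1}$ at each $d_i$, and is $O(1)$ elsewhere. Hence $x^1$ is supported on the new coordinates. On the old coordinates, $u(x^1)=(I-E)x+f=z^0$. From this step on, $u$ equals $\eta^{-2}+O(r)$ at $a$ and is $O(\eta r)$ at each $d_i$. The $r$ entries kept in the analysis above are always at least $\theta$. Thus $a$ is always kept, no $d_i$ is kept again, and the old coordinates follow that analysis exactly, with a delay of two steps. Finally $x^p_a=x_a$ for $p\ge3$. Apply Lemma \ref{real} to $G=I-E$. \hfill$\Box$

Since $W$ is symmetric, every connection also acts backward. We use a clock to suppress this effect. An \emph{integer network} has symmetric integer weights $W$, integer biases $b$ and states $s\in\{0,1\}^N$. The \emph{field} of node $j$ is $(b+Ws)_j$. At the next step the node is on if its field is positive, off if it is negative, and unconstrained if it is zero.

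We use one observation repeatedly. If all weights and biases are multiplied by $R+1$, then new connections of total absolute weight at most $R$ per old node change the sign of no nonzero field.

\begin{Lem}\label{clock}
For $d\ge1$ one can construct in time $\poly(d)$ an integer network with $3d+7$ nodes, including a \emph{sensor} $q_0$ of bias zero and \emph{gates} $K_0,K_1,K_2$, as follows. Every run that starts with only $K_1,K_2$ on proceeds in rounds, the first beginning at time $0$. For a round beginning at $t_0$, let $\tau>t_0$ be the first time, possibly infinite, at which the sensor is on. Then:

(a) The sensor is off at $t_0$, and its neighbors are off at times $t_0,\dots,\tau$. Its fields at these times are the only zero fields.

(b) The sensor is off at times $\tau+3,\dots,\tau+6$. A new round begins at $\tau+6$, unless this was round $2^d$.

(c) Exactly one gate is off at each time. It is $K_1$ at the times $\tau+2$, $K_2$ at the times $\tau+3$, and $K_0$ otherwise.

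(d) A designated node is first on at time $\tau+4$ of round $2^{d-1}$.
\end{Lem}

\emph{Proof.} Begin with four nodes $q_0,\dots,q_3$, whose fields are respectively
\begin{gather*}
2s_1-4s_2,\qquad -1+2s_0+2s_1+6s_2,\\
-1-4s_0+6s_1+6s_3,\qquad -1+6s_2.
\end{gather*}
The weights are symmetric. Starting with all nodes off, $q_i$ turns on at time $\tau+i$ and stays on, for $i=1,2,3$. The sensor is off from $\tau+3$ onward. This is one round.

Suppose a network performs $2^i$ rounds from the state with all nodes off. Let $V$ be its set of nodes other than $q_0$. Suppose also that all of $V$ is first on simultaneously at time $\tau+3$ of the last round, and stays on afterward. We double the number of rounds as follows.

Multiply all weights and biases by $3$. Add a node $g_1$ of bias $1-2|V|$, joined to every node of $V$ with weight $2$. Let $R$ be one more than the sum of the absolute values of all weights and biases so far, and let $X=R|V|+1$. Add nodes $g_2,g_3$ of bias $-X$. Join $g_2$ to every node of $V$ with weight $-R$, and $g_3$ to every node of $V$ with weight $R$. Join $g_1$ to $g_2$, and $g_2$ to $g_3$, with weight $2X$.

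The new nodes stay off until all of $V$ is on, say at time $t$. Then $g_1,g_2,g_3$ turn on at times $t+1,t+2,t+3$ and stay on. At time $t+2$, the node $g_2$ makes every field in $V$ negative, so all old nodes are off at $t+3$. Afterward the contributions of $g_2$ and $g_3$ cancel, and that of $g_1$ changes no sign. The old network therefore repeats its $2^i$ rounds. No new zero field occurs, and the enlarged network satisfies the induction hypothesis.

Double $d$ times. Each doubling multiplies the weights by at most $\poly(d)$, and the last $g_1$ is the node in (d). Finally, multiply by $5$ and attach $K_0,K_1,K_2$ with the fields
$$2s_1-2s_3-1,\quad 1-2s_1+2s_2,\quad 1-2s_2+2s_3.$$
This gives (c). \hfill$\Box$

We next attach real-valued memory to the clock. A \emph{program} consists of rational matrices $M_1,M_2,M_3$, a positive rational diagonal matrix $D$, and rational initial vectors $w$ and $\xi=(\xi_1,\xi_2)^T$. In one round, the \emph{wait} $t$ is the least integer $t\ge0$ with $2^t\xi_1>\xi_2$, and
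\begin{equation}\label{round}
(w,\xi)\ \longleftarrow\ M_3\big(M_2(M_1D^{t+3}w)_+\big)_+ .
\end{equation}
The program is \emph{regular} if in every round the wait exists, $2^{t'}\xi_1\ne\xi_2$ for $0\le t'\le t$, and the two arguments of $(\cdot)_+$ have no zero entry. Multiplying $(w,\xi)$ by a positive number changes no wait and no sign.

\begin{Lem}\label{program}
Given a regular program and $d\ge1$, one can construct a gated network in which every run executes $2^d$ rounds of the program, up to positive scalar factors. A round with wait $t$ takes $t+7$ steps. The construction takes time polynomial in $d$ and the size of the program, and it uses $3d+O(1)$ nodes when the matrices have fixed dimensions.

The network contains the node of Lemma \ref{clock}(d). For each row of $M_1$, it also contains a node that is on at some time if and only if the corresponding entry of $M_1D^{t+3}w$ is positive in one of these rounds.
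\end{Lem}

\emph{Proof.} A \emph{register} is a pair of nodes $(j,j')$, and its value is $c_{j'}-c_j$. Form three layers of registers. Layer $0$ has one for each entry of $(w,\xi)$. Layers $1$ and $2$ have one for each row of $M_1$ and $M_2$, respectively. Nodes have bias $1$ in layer $0$ and bias $0$ in the other layers.

If the layers have $N'$ nodes in total, multiply the clock by $2N'+1$ and join $K_i$ to every node of layer $i$ with weight $-2$. Lemma \ref{clock} still describes the clock. Layer $i$ is off at time $p+1$ whenever $K_i$ is on at time $p$. Otherwise we call it \emph{open} at time $p+1$.

Let $\Omega$ be the sum of the absolute values of all these integer weights and biases. Multiply them by $\epsilon=1/(300N\Omega^2)$. Below we add further weights, of absolute sum at most $\epsilon/8$ in each row. The left side of (\ref{small}) is then at most $3\epsilon\Omega\le\epsilon_0$. Also, $v_j-1$ differs from $\epsilon$ times the integer field by at most $3\epsilon^2\Omega^2+\epsilon/4<\epsilon/2$. So the on/off pattern of any run is a run of the integer network. A gate that is off has value zero, so the clock contributes exactly nothing to an open layer.

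To feed one register into another with coefficient $\mu$, insert the $2\times2$ weight block $\eta\mu\,\pi\,(-1,1)$, and its transpose in the opposite direction. Here $\eta>0$ is a common rational factor, small enough to meet the row bound, and
$$\pi=\begin{cases}(-1/2,1/2)^T&\text{if the target is in layer }0,\\ (1,2)^T&\text{otherwise.}\end{cases}$$
If a register of layer $0$ feeds itself, the block is symmetric and is inserted once.

Let $\zeta$ be the total input to an open register, that is, $\eta$ times the weighted sum of the values fed into it. In layer $0$, its nodes take the values $1+\epsilon\mp\zeta/2$, so the register takes the value $\zeta$. In layers $1$ and $2$, its nodes have $v_j=1+\zeta$ and $v_{j'}=1+2\zeta$. For $\zeta\ne0$ they switch on or off together, so the register takes exactly the value $\zeta_+$.

Put $\hat D=\diag(D,2,1)$. Feed layer $0$ into itself by $\hat D$, the $w$-registers into layer $1$ by $M_1$, layer $1$ into layer $2$ by $M_2$, and layer $2$ into layer $0$ by $\hat D^{-1}M_3$. Join the sensor to the $\xi$-registers so that it receives $\eta(\xi_1-\xi_2)$. Initially, $K_1$ and $K_2$ have value $1$, and layer $0$ holds a positive multiple of $(w,\xi)$ with entries of magnitude at most $\epsilon/2$. All other nodes are off.

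By Lemma \ref{clock}(c), the open layer follows the sequence $0,\dots,0,1,2,0,\dots$. The transposed blocks between layers therefore act only on layers that are forced off.

Consider a round beginning at $t_0$. While the sensor is off, layer $0$ is multiplied by $\eta\hat D$ at each step. By Lemma \ref{clock}(a), the sensor receives nothing from the clock, so $\tau=t_0+t+1$. When on, the sensor disturbs only the $\xi$-registers, which are not read by layer $1$. At time $\tau+2$, the $w$-registers hold a positive multiple of $D^{t+3}w$. Layers $1$, $2$ and $0$ are filled at times $\tau+3$, $\tau+4$ and $\tau+5$. By Lemma \ref{clock}(b), the sensor does not disturb the refilled layer $0$. One more multiplication by $\eta\hat D$ gives a positive multiple of (\ref{round}) at time $\tau+6$.

The nodes of layer $1$ have the last property in the statement. \hfill$\Box$

We can now prove the main result for IHT.

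\begin{Thm}\label{main}
Fix any $\delta$ with $(\sqrt5-1)/2<\delta<1$, and consider instances with $\delta_{3k}\le\delta$.

(i) Deciding whether IHT recovers $x$ is EXP-hard under polynomial-time reductions. In particular, no polynomial-time algorithm decides it.

(ii) There is $c>0$ such that, for infinitely many $k$, some instance of size $\poly(k)$ has the following property. IHT reaches $x$ exactly, but each of its first $2^{2^{ck}}$ iterates vanishes on $k-1$ of the $k$ indices of $\supp(x)$.
\end{Thm}

\emph{Proof.} (i) Fix a Turing machine with a two-way infinite binary tape that decides an EXP-complete language. On a given input it halts in fewer than $2^d$ steps, where $d$ is polynomial in the input length. After halting, let it move right forever in its final state.

Split the tape just left of the head. Encode each half $a_1a_2\cdots$, read outward, by $\sum_i(2a_i+1)4^{-i}$. This gives rational numbers $\alpha,\beta$. Each lies in $[1/3,1/2]$ if its first bit is $0$, and in $[5/6,1]$ otherwise. Let $I_\sigma$ be the indicator that the machine is in state $\sigma$, and put
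$$w=\big(1,\ \alpha,\ \beta,\ (1+I_\sigma)_\sigma\big).$$
All entries lie in $[1/3,2]$, and the first entry makes affine functions linear. Take $D=I$ and $\xi=(1,0)^T$, so that every wait is zero.

Let $M_1w$ consist of $w$ and the five nonzero numbers
$$6\alpha-\tfrac72,\quad6\alpha-\tfrac92,\quad6\beta-\tfrac72,\quad6\beta-\tfrac92,\quad I_{\rm accept}-\tfrac12.$$
The first bit of $\alpha$ is $(6\alpha-\frac72)_+-(6\alpha-\frac92)_+$, and likewise for $\beta$.

Let $\kappa$ range over the triples consisting of a state and two first bits. When the current triple is $\kappa$, the next configuration is a linear function $F_\kappa w$. The number $N_\kappa$ of positions in which the current triple differs from $\kappa$ is linear in $(M_1w)_+$. Let $M_2$ compute the vectors $F_\kappa w-CN_\kappa\one$ for all $\kappa$, where $C$ exceeds every possible $\|F_\kappa w\|_\infty$. One of these vectors is the next configuration, which is strictly positive. All the others are strictly negative. Let $M_3$ sum their positive parts and reproduce $\xi$ from the first entry.

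This program is regular and performs one machine step per round. In Lemma \ref{program}, take as output the node for the row $I_{\rm accept}-\frac12$. It turns on if and only if the machine accepts. Lemma \ref{embed} completes the reduction.

(ii) Take $w=(1,2)^T$, $D=\diag(1,2)$ and $M_1=M_2=I$. Let $M_3$ copy $w$ and set $\xi=(2w_1,3w_2)^T$, and initialize $\xi$ in the same way. This program is regular. If $w_2/w_1=2^j$, the wait is $j+1$, and (\ref{round}) replaces $j$ by $2j+4$. The wait in round $i$ is therefore at least $2^i$.

Take the node of Lemma \ref{clock}(d) as output. It first turns on at a finite time $T\ge2^{2^{d-1}}$. Lemma \ref{embed} gives an instance of size $\poly(d)$ with $k=\Theta(d)$. \hfill$\Box$

We next show that doubly exponential growth is the worst possible for a range of $\delta$ above $\delta^*$. Let $\varphi=(\sqrt5+1)/2$. Lemma 2.2 of \cite{ZL20}, which also follows from \cite{SL18}, states that
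$$\|x-{\cal H}_k(v)\|_2\le\varphi\,\|(x-v)_{\supp(x)\cup\supp({\cal H}_k(v))}\|_2$$
for every $v$ and every $k$-sparse $x$. Hence, for $k$-sparse $z$ and any resolution of ties,
\begin{equation}\label{golden}
\|{\cal H}_k(u(z))-x\|_2\le\varphi\,\delta_{3k}\|z-x\|_2.
\end{equation}

\begin{Thm}\label{upper}
Fix $0<\delta<\varphi^{-1/2}\approx0.786$. For an instance of size $\lambda$ with $\delta_{3k}\le\delta$, let $S^p=L_k(u(x^{p-1}))$. There is $p_0\le2^{2^{\poly(\lambda)}}$ such that one of the following holds.

(i) $\|x^p-x\|_2\le\delta^{p-p_0}$ for all $p\ge p_0$.

(ii) IHT does not recover $x$, $S^{p+2}=S^p$ for all $p\ge p_0$, and the even and odd iterates each converge.
\end{Thm}

\emph{Proof.} Write $\poly$ for a polynomial in $\lambda$. Define the symmetric function
$$\Phi(z,w)=\|z-x\|_2^2+\|w-x\|_2^2-2(z-x)^TE(w-x).$$
For $k$-sparse $z,w$, it is at least $(1-\delta)(\|z-x\|_2^2+\|w-x\|_2^2)$. It equals $\|z-u(w)\|_2^2$ plus a function of $w$ alone. So $x^{p+1}$ minimizes $\Phi(\cdot,x^p)$ over $k$-sparse vectors, and $\Phi_p:=\Phi(x^p,x^{p+1})$ is nonincreasing.

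For sets $S,S'$ of size $k$, we have $\|E_{S'S}\|\le\delta$. Thus $\Phi$ has a unique minimizer $(z,w)$ with $z$ supported in $S$ and $w$ in $S'$. Call its value \emph{critical}. There are at most $4^n$ critical values, and the least is zero. These values, the minimizers, and their images under $u$ are rational with $\poly$ bits. Distinct numbers among all their absolute entries and zero therefore differ by at least some $\gamma=2^{-\poly}$.

Take $(S,S')=(S^p,S^{p+1})$, with minimizer $(z,w)$ and critical value $\Phi_p^*$. Put $\Delta=x^p-z$ and $P=E_{SS'}E_{S'S}$, so that $0\preceq P\preceq\delta^2I$. Since $x^{p+1}-w=E_{S'S}\Delta$,
\begin{equation}\label{near}
\Phi_p-\Phi_p^*=\Delta^T(I-P)\Delta\ge(1-\delta^2)\|\Delta\|_2^2.
\end{equation}
Comparing $x^{p+2}$ with $u(x^{p+1})_S$ gives
\begin{equation}\label{drop}
\Phi_{p+1}-\Phi^*_p\le\Delta^TP(I-P)\Delta\le\delta^2(\Phi_p-\Phi_p^*).
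\end{equation}

The \emph{level} at time $p$ is the largest critical value $c\le\Phi_p$. It never increases. By (\ref{drop}), IHT recovers $x$ if and only if it reaches level zero, and (i) then holds after $\poly$ further steps. Call $p$ a \emph{change} if $S^{p+1}\ne S^{p-1}$.

\emph{Each positive level contains at most $\poly$ changes.} If $p$ and $p+1$ have level $c$, then (\ref{drop}) gives
$$0\le\Phi_{p+1}-c\le\delta^2(\Phi_p-c)-(1-\delta^2)(c-\Phi_p^*).$$
Discard the first $\poly$ times at this level, and the last one if it exists. At every remaining time, $\Phi_p^*=c$, and $\|\Delta\|_2<\gamma/4$ by (\ref{near}).

Suppose $p-1$ and $p$ are remaining times and $p$ is a change. Write $S,S',S''$ for $S^{p-1},S^p,S^{p+1}$. The minimizers for $(S,S')$ and $(S',S'')$ have their $S'$-components within $\gamma/4$ of $x^p$. These components are therefore the same vector $w$.

For $v$ supported in $S'$, minimize $\Phi(\cdot,v)$ over vectors supported in $S$, and separately over vectors supported in $S''$. Both resulting functions of $v$ have minimum $c$ at $w$. Their difference,
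$$Q(v)=\|u(v)_{S''}\|_2^2-\|u(v)_S\|_2^2,$$
thus vanishes at $w$ together with its derivative. Since $x^p$ is close to $w$, the set $S''$ indexes $k$ largest absolute entries of $u(w)$. Since $Q(w)=0$, so does $S$. Hence $|u(w)_j|$ has a common value $t$ on the symmetric difference of $S$ and $S''$.

Suppose $t=0$. Then the minimizer for $(S,S')$ is $(z,w)$ with $z=u(w)$, so $\|z-x\|_2\le\delta\|w-x\|_2$. Because $z$ is close to $x^{p-1}$, the vector $w=u(z)_{S'}$ is a valid choice of ${\cal H}_k(u(z))$. By (\ref{golden}), $\|w-x\|_2\le\varphi\delta^2\|w-x\|_2$. This forces $z=w=x$ and contradicts $c>0$.

Thus $t\ge\gamma$, and $u(x^p)$ has the same signs as $u(w)$ on the symmetric difference. The vanishing derivative of $Q$ in the direction $x^p-w$ gives
$$\sum_{j\in S''\setminus S}|u(x^p)_j|=\sum_{j\in S\setminus S''}|u(x^p)_j|.$$
Every term on the left is at least every term on the right, so all terms are equal. By the tie rule, $S''$ has a smaller index sum than $S$. This can happen at most $n^2$ times for each parity of $p$, which proves the claim.

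\emph{After a change at time $p$, the next change, if any, occurs by time $2^{\poly}p$.} The vector $x^p$ has $p\cdot\poly$ bits. Until the next change, $x^{p+2t}=z+P^t\Delta$. The selected sets are determined by the signs of the numbers $u_i\pm u_j$. Along either parity, each such number has the form
$$f(t)=\sum_l a_l\rho_l^t,$$
where the $\rho_l\in[0,1]$ are the distinct eigenvalues of $P$ together with $1$. They are the roots of a squarefree rational polynomial $\chi$ with $\poly$ bits.

By Lagrange interpolation, $a_l\chi'(\rho_l)$ is the value at $\rho_l$ of a rational polynomial of degree at most $n$ with $p\cdot\poly$ bits. The root separation bound and Liouville's inequality \cite[App.~A]{B04} therefore give $|\rho_l-\rho_{l'}|\ge2^{-\poly}$ for $l\ne l'$, and
$$2^{-p\cdot\poly}\le|a_l|\le2^{p\cdot\poly}\quad\text{whenever }a_l\ne0.$$
For $t\ge2^{\poly}p$, either $f(t)$ is identically zero or its leading nonzero term fixes its sign. This proves the second claim.

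There are at most $2^{\poly}$ changes at positive levels. By the second claim, these changes and the next one, if it exists, all occur by time $(2^{\poly})^{2^{\poly}}$. By then, either level zero has been reached or no change ever occurs again. In the latter case the even and odd iterates converge geometrically to the minimizer for their two supports. This gives (i) if its critical value is zero, and (ii) otherwise. \hfill$\Box$

\begin{Rem}
Theorem \ref{main} concerns exact arithmetic, as do the guarantees in \cite{ZL20}. With polynomially many bits of precision there are only exponentially many states, but an exponential lower bound survives. Give the sensor bias $1$ in the four-node network of Lemma \ref{clock}, and omit the registers. No field is then zero, and the output turns on after at least $2^{d-1}$ steps. In Lemma \ref{embed}, every decision other than the choice among fillers has margin $2^{-\poly(k)}$. Two runs that select the same sets approach each other by a factor $\delta$ per step, so rounding errors do not accumulate. Hence IHT still needs $2^{\Omega(k)}$ iterations when each step incurs an error of at most $2^{-\poly(k)}$, for a suitable polynomial.
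\end{Rem}

\section{Complexity of CoSaMP}

CoSaMP needs no clock. A coordinate that takes part in the projection and is then pruned can pass information forward without passing it back. This lets CoSaMP simulate a network with nonsymmetric weights directly.

\begin{Lem}\label{cosim}
Let $W\in\{0,2\}^{N\times N}$, $b\in\{-1,-5\}^N$ and $s^1\in\{0,1\}^N$. Set $s_j^{p+1}=1$ if $(b+Ws^p)_j>0$, and $s_j^{p+1}=0$ otherwise. Fix an index $o$, and let $T\le\infty$ be the first time with $s_o^T=1$.

In polynomial time one can construct an instance with $k=O(N)$ and $\delta_{4k}\le0.85$ on which CoSaMP behaves as follows. For $1\le p\le T$, the iterate $x^p$ determines $s^p$ and vanishes on $k-1$ of the $k$ indices of $\supp(x)$. For $p>T$, we have $x^p=x$. This remains true if $A$ and the nonzero entries of $x$ are perturbed by at most $1/\poly(k)$ in norm.
\end{Lem}

\emph{Proof.} Let $r=CN$ for a large constant $C$, and put $k=r+1$ and $\epsilon=1/r$. We construct $G=A^TA$. The signal equals $1$ on a set $M$ of $r$ coordinates, with $G_{MM}=\alpha I$ for an $\alpha$ chosen below. The coordinates $j$ outside the support are listed in the table. Each has $G_{ij}=h_j/r$ for all $i\in M$.

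\begin{center}\small
\begin{tabular}{|c|c|c|c|c|}
\hline
Type & Number & $G_{jj}$ & $h_j$ & $h_j/G_{jj}$\\
\hline
retained & $r$ & $0.8$ & $0.24$ & $0.3$\\
relay $d_j$ & $N$ & $1.6$ & $0.44$ & $0.275$\\
switch $n_j$ & $N$ & $1.6$ & $0.4$ & $0.25$\\
filler & $2k$ & $1.6$ & $0.4$ & $0.25$\\
\hline
\end{tabular}
\end{center}

Designate $N$ retained coordinates as memories $m_1,\dots,m_N$. All entries of $G$ are set symmetrically, and unspecified entries are zero. Put
$$G_{d_jm_j}=\epsilon,\qquad G_{n_jd_j}=-\epsilon_j,$$
where $\epsilon_o=\epsilon$ and $\epsilon_j=\epsilon^2$ for $j\ne o$.

Say that a set $U$ \emph{represents} $s$ if it consists of the retained coordinates, the relays, the switches $n_j$ with $s_j=1$, and some fillers. The projection on $U$ solves $G_{UU}z_U=h_U$, which so far splits into independent blocks of order at most three. If $s_j=0$, the value at $m_j$ is a rational number $\beta=0.3+O(\epsilon)$, independent of $j$. If $s_j=1$, subtracting the two systems shows that the value is $\beta-\Delta_j$, where
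$$\Delta_j=\frac{\epsilon\,\epsilon_j\,z_{n_j}}{1.28-\epsilon^2},\qquad z_{n_j}=0.25+O(\epsilon).$$
Thus $\Delta_o=\Theta(\epsilon^2)$, and the other $\Delta_j$ have a common value $\Delta=\Theta(\epsilon^3)$.

Now add the network, adjusting $h$ at the switches:
\begin{align*}
G_{n_jm_i}&=\epsilon^5W_{ji},\\
h_{n_j}&=0.4+\epsilon^5\Big(\beta\sum_iW_{ji}+\Delta b_j\Big),\\
\alpha&=0.4+\frac{0.24}{r}\Big(0.3(r-N)+N\beta-\frac{\Delta_o}2\Big).
\end{align*}
Note that $\alpha=0.472+O(\epsilon)$. By diagonal dominance, these changes move each entry of the projection by $O(N\epsilon^5)$.

\emph{Simulation.} Suppose $U^p$ represents $s$. The entries of $z^p$ on $U^p$ are within $O(\epsilon)$ of the last column of the table. One of the $k$ places is reserved for a starting coordinate introduced below. Pruning fills the other $r$ places with the retained coordinates, and
$$x^p_{m_j}=\beta-\Delta_js_j+O(N\epsilon^5).$$
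In particular, $x^p$ determines $s$.

The vector $g=G(x-x^p)$ equals $0.4$ on fillers, $0.44+O(\epsilon)$ on relays, and $O(\epsilon)$ on retained coordinates. On $M$,
\begin{equation}\label{gM}
g_i=0.4+\frac{0.24}{r}\Big(\Delta_o\big(s_o-\tfrac12\big)+O(N\epsilon^3)\Big).
\end{equation}
The relays have been pruned, so they contribute nothing to $g$ at the switches. If $s_o=0$, then
\begin{equation}\label{gn}
g_{n_j}=0.4+\epsilon^5\Delta\,(b+Ws)_j+O(N^2\epsilon^{10}).
\end{equation}
Each $(b+Ws)_j$ is odd, and $N\epsilon=1/C$. For large $C$, the error terms in (\ref{gM}) and (\ref{gn}) cannot affect the comparison with $0.4$.

There are $2k$ fillers and at most $r+2N\le2k$ larger entries of $g$. So $L_{2k}(g)$ contains every entry above $0.4$ and none below it. If $s_o=0$, then $U^{p+1}$ represents the next state. If $s_o=1$, then $U^{p+1}\supseteq\supp(x)$, and the projection returns $x$ at this and every later step.

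\emph{Starting from zero.} Add a coordinate $a$ with $G_{aa}=1$ and $x_a=\epsilon^{-20}$. Choose a set $U$ of size $2k-1$ that represents $s^1$. Join $a$ to the old coordinates by $\epsilon^{20}f$, where $f$ is the indicator vector of $U$ minus the old value of $Gx$. The new vector $Gx$ is large at $a$ and equals that indicator elsewhere. Hence $U^1=U\cup\{a\}$.

In each projection containing $a$, its normal equation gives $z_a-x_a=O(r\epsilon^{20})$. So $a$ always survives pruning, and $g_a=O(r\epsilon^{20})$. Its effect on the other entries of $z$ and $g$ is $O(r\epsilon^{40})$, which changes no comparison except among fillers.

\emph{The RIP constant.} Up to an error of norm $O(\sqrt{N/r}+\epsilon)$, the matrix $G$ is orthogonally similar to the direct sum of a diagonal matrix with entries in $\{0.472,0.8,1,1.6\}$ and
$$\begin{pmatrix}0.472&0.24&0.4\sqrt2\\0.24&0.8&0\\0.4\sqrt2&0&1.6\end{pmatrix}.$$
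The eigenvalues of this matrix lie in $(0.15,1.85)$, by the Schur complement inequalities
$$0.322>\frac{0.0576}{0.65}+\frac{0.32}{1.45},\qquad1.378>\frac{0.0576}{1.05}+\frac{0.32}{0.25}.$$
For large $C$, the norm $\|I-G\|$ is therefore at most a constant smaller than $0.85$. Apply Lemma \ref{real}.

\emph{Perturbations.} Each projection is a well-conditioned system determined by $U^p$ alone, so errors do not accumulate between iterations. The norms of $A$ and $x$ are at most $\poly(k)$. Every decision before recovery, other than the immaterial choice among fillers, has margin $\Omega(\epsilon^8)$. A sufficiently small inverse-polynomial perturbation therefore preserves the argument. \hfill$\Box$

The main result for CoSaMP follows.

\begin{Thm}\label{cosamp}
Fix $\delta\in[0.85,1)$, and consider instances with $\delta_{4k}\le\delta$.

(i) Deciding whether CoSaMP recovers $x$ is PSPACE-complete.

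(ii) For infinitely many $k$, there are instances of size $\poly(k)$ on which CoSaMP recovers $x$ only after $2^{\Omega(k)}$ iterations. There are also such instances on which its iterates enter a cycle of least period $2^{\Omega(k)}$. Both behaviors persist under all perturbations of $A$ and of the nonzero entries of $x$ of norm at most $1/\poly(k)$.
\end{Thm}

\emph{Proof.} The set $U^p$ determines $x^p$ and $U^{p+1}$, and both can be computed in polynomial time. There are at most $2^n$ such sets. Hence CoSaMP recovers $x$ if and only if it reaches $x$ within $2^n$ iterations. This can be checked in polynomial space.

For hardness, take a Turing machine that decides a PSPACE-complete language. Write its configuration on a cycle of polynomially many cells, with the state attached to the scanned symbol. The next symbol of a cell is a function of the symbols in three consecutive cells.

For each cell, use one node for each symbol and one for each triple of symbols. A triple node is the AND of three symbol nodes, with weights $2$ and bias $-5$. A symbol node is the OR of the triple nodes that produce it, with weights $2$ and bias $-1$. The output is the OR of all accepting symbol nodes. Start with only the symbols of the initial configuration on. This network performs one machine step in two time steps, so Lemma \ref{cosim} proves (i).

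The network has a constant number of nodes per cell. For (ii), apply the construction to a binary counter that accepts on overflow, and to one that restarts on overflow. In the second case, the period of $x^p$ is a multiple of the period of $s^p$, because $x^p$ determines $s^p$. \hfill$\Box$

\begin{Rem}
Since $0.85<\sqrt3/2$, $\ell_1$-minimization recovers every $k$-sparse signal for the matrices just constructed \cite{CZ14}. Orthogonal projection is often viewed as a way to stabilize hard thresholding \cite{ZL20}. Theorem \ref{cosamp} shows the limit of this view in the worst case. Projection makes the dynamics finite, which rules out doubly exponential runs. It still permits exponentially long cycles, and small random perturbations of the data do not remove them.
\end{Rem}

\section{Conclusions}

The constant $(\sqrt5-1)/2$ separates two regimes for IHT. Below it, every sparse signal is recovered at a geometric rate. Above it, success is EXP-hard to decide and can take doubly exponentially many iterations. For CoSaMP with $\delta_{4k}\le0.85$, the corresponding problem is PSPACE-complete.

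Three questions are not settled here. First, we have not optimized the constant $0.85$, and we do not know whether hardness for CoSaMP begins exactly at its optimal RIP-based bound. Second, for $\delta^*<\delta<\varphi^{-1/2}$, our results place the decision problem for IHT between exponential and doubly exponential time without identifying its class. Third, our theorems concern a given signal, and they do not determine the complexity of deciding whether either algorithm recovers all $k$-sparse signals from $x^0=0$.

\end{document}
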